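# Optimal Noise Injection for Imitation Learning: Covariate Shift Beyond Perfect Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Laskey et al. (2017) bounded the covariate shift between an agent and a noise-injected supervisor through the Hellinger distance. Their bound, like later Hellinger guarantees for Behavior Cloning, is essentially vacuous once the agent makes one mistake per trajectory. We prove that a reweighted loss on noisy demonstrations has covariate shift at most the horizon $T$ times the probability of more than $m$ mistakes, for any chosen $m$. For every class of deterministic policies, we construct the noise with optimal coverage and determine how many demonstrations this guarantee requires, up to the dimension of the class and logarithms. For $1\le m\le\sqrt{T/12}$ we prove a matching lower bound for all learning algorithms, including fully on-policy ones. For larger $m$ and small target error, the lower bound loses a factor polynomial in $m$ and the number of actions. For fixed $m$, the optimal number of demonstrations grows as an integer power of the horizon, up to logarithms. For linear classifiers this power is $m+1$.

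## 1. Introduction

An agent trained by Imitation Learning (IL) is evaluated on the states that it reaches itself. When it cannot represent its supervisor exactly, its mistakes take it to states that the demonstrations never showed (Pomerleau, 1989; Ross & Bagnell, 2010).

On-Policy methods such as DAgger (Ross et al., 2011) obtain labels at these states by alternating between running the agent and retraining it. Laskey et al. (2017) observed that this alternation limits parallel data collection. Their algorithm, Dart, perturbs the supervisor's executed actions instead. Their main theorem bounds the resulting covariate shift, but it leaves open whether noise provably helps, which noise is best, and whether On-Policy collection can do much better.

We answer these questions for their objective, the agent's expected number of mistakes on its own trajectories. We first replace perfect agreement by *agreement up to $m$ mistakes* in the covariate shift bound (Theorem 4.3). We then define a combinatorial quantity $\Gamma_m(\Delta)$ of the policy class. One parallel batch of $\tilde O(d\,\Gamma_m(\Delta))$ noisy demonstrations gives a bound of this form, to accuracy $O(\Delta)$, for all agents in a class of dimension $d$ (Theorem 5.2).

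The same quantity is a lower bound for each individual class, even when data is collected adaptively. This holds for bounding the loss (Theorem 5.3) and, when $1\le m\le\sqrt{T/12}$, for finding a good agent (Theorem 5.4). We finish by computing $\Gamma_m$ for linear classifiers and by classifying its possible growth rates.

## 2. Problem Statement

**Modeling Choices and Assumptions.** Fix a horizon $T$, an action set $\mathcal A$ of size $K\ge2$, a feature space $\mathcal X$, and a nonempty class $\Theta$ of policies $\pi_\theta:\mathcal X\to\mathcal A$. An *environment* consists of a finite state set $\mathcal S$, an initial distribution, Markov dynamics, a feature map $\phi:\mathcal S\to\mathcal X$, and a deterministic supervisor $\pi^*:\mathcal S\to\mathcal A$. The dynamics are unknown and $|\mathcal S|$ is unrestricted. The supervisor need not belong to $\Theta$. For example, it may plan from a simulator's internal state while the agent uses images.

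**Policies and Noise.** Write $x_t=\phi(s_t)$ for the feature, $y_t=\pi^*(s_t)$ for the label, and $a_t$ for the executed action, where $0\le t<T$. As in Dart, $y_t$ is recorded even when $a_t\ne y_t$.

A *noise process* draws $a_t$ from a known distribution given $(x_0,y_0,a_0,\dots,x_t,y_t)$. Let $q_t$ be the product of the probabilities with which it drew $a_0,\dots,a_{t-1}$. The $\epsilon$-greedy process plays $y_t$ with probability $1-\epsilon$ and each other action with probability $\epsilon/(K-1)$.

**Objective.** Let $P_\theta$ and $E_\theta$ refer to trajectories generated by $\pi_\theta$, and set
$$l_t=\mathbf 1\{\pi_\theta(x_t)\neq y_t\},\qquad J_t=\sum_{i<t}l_i,\qquad J=J_T,\qquad L(\theta)=E_\theta J .$$
The goal is to minimize $L$. For any other policy, $L$ likewise denotes its expected number of mistakes.

An *On-Policy learner* runs $n$ episodes and observes all states and labels. It may choose each action using everything seen so far, including the current label. It outputs a policy $\hat\pi$, which may be randomized, may depend on the whole state history, and need not lie in $\Theta$. The learner is *$(m,\Delta)$-accurate* if, in every environment,
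$$E\,L(\hat\pi)\le L(\theta)+\Delta\quad\text{for all }\theta\text{ with }P_\theta(J>m)=0 .$$
Throughout, $m\in\{0,\dots,T\}$ and $0<\Delta\le T$. The case $m=T$ places no condition on $\theta$.

## 3. Off-Policy and On-Policy Guarantees

### 3.1. Off-Policy IL

For a realizable deterministic supervisor, Foster et al. (2024) showed that Behavior Cloning has squared Hellinger error $O(\log|\Theta|/n)$, and that interaction does not improve its worst-case regret. Rohatgi et al. (2025) obtained a constant-factor Hellinger guarantee without realizability. For deterministic policies the squared Hellinger distance is $2P_\theta(J>0)$, so these results give
$$L(\hat\theta)=O\Big(T\min_\theta P_\theta(J>0)+\frac{T\log|\Theta|}{n}\Big).\tag{1}$$
Up to logarithms, this is the case $m=0$ of Theorem 5.2.

Zhang et al. (2025) analyze noise injection in continuous control under stability assumptions. Sriraman et al. (2026) study noise that corrupts the labels, whereas our labels are clean.

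### 3.2. On-Policy IL

DAgger and its agnostic extensions (Li & Zhang, 2024) compete with the best policy on the distributions visited during training. Our comparator is evaluated on its own distribution and may be arbitrarily bad elsewhere. Viano et al. (2026) and Zhang et al. (2026) show that interaction can outperform noise-free demonstrations for reward objectives.

The closest techniques come from reward-based policy search. Kearns et al. (1999) reuse random trajectories across a policy class. Jia et al. (2023) introduce the *spanning capacity*, which counts what a class can reach in a deterministic environment and characterizes learning with a generative model. Li (2025) also studies it with an oracle for the expert's value function. Our count is a relative of theirs, restricted to paths that stay close to the supervisor. This restriction can reduce $K^T$ paths to polynomially many. Lower bounds are also more delicate in IL: rewards cannot be placed freely, each label reveals the current loss of every action, and each departure from the supervisor is itself a loss.

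## 4. Covariate Shift Beyond Perfect Agreement

### 4.1. The Hellinger Bound

**Theorem 4.1** (Laskey et al., 2017, Theorem 5.1). *For $\epsilon$-greedy demonstrations,*
$$|L(\theta)-E_{\rm noise}J|\le T\sqrt{1-(E_\theta d_\epsilon)^2},\qquad d_\epsilon=\Big(\frac{\epsilon}{K-1}\Big)^{J/2}(1-\epsilon)^{(T-J)/2}.$$

Tuning $\epsilon$ can barely improve this bound over its value at $\epsilon=0$.

**Lemma 4.2.** *Let $K\ge3$ and $p_0=P_\theta(J=0)$. For every $\epsilon$,*
$$T\sqrt{1-(E_\theta d_\epsilon)^2}\ \ge\ \sqrt{1-\tfrac1{2T}}\;T\sqrt{1-p_0^2}\ \ge\ (T-1)P_\theta(J>0).$$
[Proof in Sec. 8.1]

### 4.2. A Bound that Tolerates Mistakes

Call a history $(x_i,y_i,a_i)_{i<k}$ *$j$-feasible* if $a_i\ne y_i$ for at most $j$ indices and some $\theta\in\Theta$ has $\pi_\theta(x_i)=a_i$ for all $i<k$. Such a $\theta$ is a *witness*. A noise process is *$(j,t,B)$-covering* if $q_k\ge1/B$ on every $j$-feasible history of length $k\le t$.

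We change the training loss using per-decision importance weights (Precup et al., 2000). A demonstration $\xi$ is used only while its executed actions agree with the agent, and mistake number $m+1$ is charged all the remaining time:
$$\hat J_m(\theta|\xi)=\sum_{t<T}\frac{\mathbf 1\{a_i=\pi_\theta(x_i)\ \forall i<t\}}{q_t}\;l_t\,\Big(\mathbf 1\{J_t<m\}+(T-t)\mathbf 1\{J_t=m\}\Big).$$

**Theorem 4.3.** *Under any $(m,T-1,B)$-covering noise process, the importance weights that contribute to $\hat J_m$ are at most $B$, and every $\theta$ satisfies*
$$0\le E_{\rm noise}\hat J_m(\theta|\xi)-L(\theta)\le(T-m-1)\,P_\theta(J>m).$$
[Proof in Sec. 8.1]

For $K\ge3$, Lemma 4.2 shows that this bound is never larger than that of Theorem 4.1. For example, let $T=100$ and $K=5$, and suppose the agent makes exactly one mistake per trajectory. The bound of Theorem 4.1 exceeds $99$ for every $\epsilon$. With $m=1$ and $\epsilon=0.01$, Theorem 4.3 gives zero shift, using weights below $1100$.

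The weights must be paid for in demonstrations. We next determine the smallest possible price.

## 5. Optimal Stochastic Off-Policy IL

### 5.1. The Best Stochastic Supervisor

A *labeled tree* of depth $t$ assigns a pair $(x_u,y_u)\in\mathcal X\times\mathcal A$ to every action string $u$ of length less than $t$. Each action string of length $t$ then defines a history. Let $N(j,t)$ be the largest number of $j$-feasible strings of length $t$ in any labeled tree, with $N(j,t)=0$ for $j<0$. Clearly
$$N(j,t)\le\min\{|\Theta|,H(j,t)\},\qquad H(j,t)=\sum_{i\le j}\binom ti(K-1)^i .$$
Write $N_V(j,t)$ for the same quantity for a subclass $V$, and let $V_{x,a}=\{\theta\in V:\pi_\theta(x)=a\}$.

Define the noise process $\mu_{j,t}$ as follows. At time $i<t$, let $V$ be the set of policies consistent with the actions executed so far. Let $j'$ be $j$ minus the number of departures from the supervisor so far. Draw $a_i=a$ with probability proportional to
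$$N_{V_{x_i,a}}\big(j'-\mathbf 1\{a\ne y_i\},\ t-i-1\big).$$
If all these numbers vanish, or if $i\ge t$, follow the supervisor. This rule combines the ideas of normalized maximum likelihood (Shtarkov, 1987; Liu et al., 2024) and weighting by a remaining mistake budget (Cesa-Bianchi et al., 1996).

**Lemma 5.1.** *For $j\ge0$, the process $\mu_{j,t}$ is $(j,t,N(j,t))$-covering and departs from the supervisor at most $j$ times. No noise process is $(j,t,B)$-covering with $B<N(j,t)$.* [Proof in Sec. 8.1]

### 5.2. Learning from One Batch

Our complexity measure is the following maximum over integers $r$:
$$\boxed{\ \Gamma_m(\Delta)=\max_{\Delta\le r\le T}\ \max\Big\{\frac r\Delta\,N(m,T-r),\ \ \frac{r^2}{\Delta^2}\,N(m-r,T-r)\Big\}.\ }$$
The first term is the cost of detecting a rare failure with $r$ steps left. The second is the cost of averaging the agent's last $r$ permitted mistakes.

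To attain it, we split the loss of $\theta$ into events:

- $\mathcal E_r$, for $1\le r\le m$: some time $t$ has $l_t=1$ and $\min\{m-J_t,\,T-t\}=r$.
- $\mathcal F_r$, for $1\le r\le T$: some time $t\le T-r$ has $l_t=1$ and $J_t=m$.

In each case the time $t$ is unique. Attach an independent uniform $\zeta\in[0,1]$ to each demonstration. Given a batch with covering constant $B$, the *estimate* of an event is $B$ times the fraction of demonstrations in which
$$\text{the event occurs at a time }t,\qquad a_i=\pi_\theta(x_i)\ \ \forall i<t,\qquad \zeta\le 1/(Bq_t).\tag{2}$$

**Algorithm 1: One-Batch Noise Injection**

*Input:* $m$, $\Delta$, $n_0$.

1. Call the numbers $\rho=2^k\lceil\Delta\rceil\le T$, $k\ge0$, the *scales*.
2. For each scale $\rho$, collect $n_0$ demonstrations from $\mu_{m,T-\rho}$. If $\rho\le m$, also collect $n_0$ from $\mu_{m-\rho,T-\rho}$.
3. For each $r\ge\Delta$, take the largest scale $\rho\le r$. Let $\hat f_r(\theta)$ be the estimate of $\mathcal F_r$ from its first batch. If $r\le m$, let $\hat e_r(\theta)$ be the estimate of $\mathcal E_r$ from its second batch.
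4. Return a minimizer $\hat\theta$ of
$$U(\theta)=\sum_{\Delta\le r\le m}\hat e_r(\theta)+2\sum_{\Delta\le r\le T}\hat f_r(\theta)+4\Delta .$$

All demonstrations can be collected simultaneously. Minimizing an upper confidence bound is the usual pessimism principle (Swaminathan & Joachims, 2015). Let $G(k)$ be the largest number of action patterns that $\Theta$ produces on $k$ features, and let $\Lambda=1+\lfloor\log_2T\rfloor$.

**Theorem 5.2.** *Suppose $n_0\ge16\Lambda^2\,\Gamma_m(\Delta)\log\big(16\Lambda T\,G(2n_0T)/\delta\big)$. Algorithm 1 uses at most $2\Lambda n_0$ demonstrations. In every environment, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*
$$L(\theta)\le U(\theta)\le E_\theta\min\{J,m\}+4(T-m)P_\theta(J>m)+6\Delta .$$
*In particular,*
$$L(\hat\theta)\le\inf_\theta\big\{L(\theta)+4T\,P_\theta(J>m)\big\}+6\Delta .$$
[Proof in Sec. 8.2]

We have $G(k)\le|\Theta|$, and $G(k)\le(kK^2)^d$ for a class of Natarajan dimension $d$ (Natarajan, 1989). Taking $\delta=\Delta/T$ gives an $(m,7\Delta)$-accurate learner with $\tilde O(d\,\Gamma_m(\Delta))$ demonstrations. Here $\tilde O$ hides logarithms of $T$, $K$, $d$ and $\Gamma_m(\Delta)$.

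### 5.3. The Limits of On-Policy Collection

No method of collecting data gives such a covariate shift bound much more cheaply.

**Theorem 5.3.** *Fix any $\Theta$, $m$ and $\Delta$. Suppose a procedure runs $n$ On-Policy episodes and outputs $U:\Theta\to\mathbb R$ with the following property. In every environment, with probability at least $3/4$, we have $L(\theta)\le U(\theta)$ for all $\theta$, and $U(\theta)\le L(\theta)+\Delta/8$ whenever $P_\theta(J>m)=0$. Then $n\ge\Gamma_m(\Delta)$.* [Proof in Sec. 8.3]

Finding one good policy might be easier than bounding the loss of all of them. The next theorem limits how much easier it can be.

**Theorem 5.4.** *Let $\Theta$ be any class containing two distinct policies, and let $m\ge1$. The number of episodes of every $(m,\Delta/40)$-accurate On-Policy learner satisfies:*

1. *$n\ge\Gamma_m(\Delta)/30$, if $T\ge12m^2$;*
2. *$n\ge\Gamma_m(\Delta)/(48K^2m^5)$ for every $m\le T$, if $T\ge4$ and $\Delta\le1/(2m)$.*

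[Proof in Sec. 8.4]

For $\Delta\le1$ and $c\ge1$ we have $\Gamma_m(\Delta/c)\le c^2\Gamma_m(\Delta)$. So when $T\ge12m^2$, at any accuracy below $1/40$, Algorithm 1 uses at most $\tilde O(d)$ times as many episodes as the best On-Policy learner *for the same class and the same accuracy*.

## 6. Examples

### 6.1. Linear Classifiers

**Proposition 6.1.** *Let $\Theta$ consist of the policies $x\mapsto\arg\max_a(\langle\omega_a,x\rangle+c_a)$ on $\mathbb R^p$, where $p\ge K-1$. Then $N(j,t)=H(j,t)$. For $t\ge1$, $\epsilon$-greedy noise with $\epsilon=\min\{j/t,\,1-1/K\}$ is $(j,t,(6\sqrt j+2)H(j,t))$-covering.* [Proof in Sec. 8.5]

Dart sets $\epsilon$ to the agent's error rate, a rule obtained from a Taylor approximation. With the mistake budget in place of the mean number of mistakes, this rule has optimal coverage for linear classifiers up to a factor $O(\sqrt m)$.

For fixed $m\ge1$, $T\ge12m^2$ and $\Delta\le1$, the proposition gives
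$$\Gamma_m(\Delta)\asymp\frac{K^mT^{m+1}}{\Delta}+\frac{(KT)^{m-1}}{\Delta^2}.$$
When $m$ is a constant fraction of $T$, the count $H(m,T-1)$ is exponential in $T$. By Theorem 5.4(2), every On-Policy learner then needs exponentially many episodes to reach small error.

### 6.2. Possible Dependence on the Horizon

The next result is an analogue, with a mistake budget, of the integrality of thicket density (Bhaskar, 2021).

**Theorem 6.2.** *For every class $\Theta$ and every $j\ge0$ there is an integer $k_j\in\{0,\dots,j\}$ with $N(j,t)\asymp t^{k_j}$ as $t\to\infty$. Hence, for fixed $\Theta$ and $m\ge1$, uniformly in $\Delta\le1$,*
$$\Gamma_m(\Delta)\asymp\frac{T^{k_m+1}}\Delta+\frac{T^{k_{m-1}}}{\Delta^2}.$$
[Proof in Sec. 8.5]

For every class of finite, nonzero Natarajan dimension, this expression is therefore the optimal number of episodes up to logarithms, with or without adaptivity.

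### 6.3. Noise Is Necessary

Let $K=3$, and let $\Theta$ consist of the constant policies $1$ and $2$. The first label is $3$. In environment $i\in\{1,2\}$, playing $i$ first makes all later labels equal to $i$. Any other first action makes them independent and uniform. (Sec. 8.4 explains how to make such a supervisor deterministic.)

Noise-free demonstrations have the same law in both environments. Any learner that uses only such demonstrations therefore has expected loss $\Omega(T)$ in one of them, whatever the sample size. Yet policy $i$ makes exactly one mistake in environment $i$, and $\Gamma_1(1)\le2T$. With high probability, Algorithm 1 reaches loss at most $7$ from $\tilde O(T)$ demonstrations.

## 7. Conclusion & Future Work

Noise injection with a reweighted loss extends Off-Policy guarantees from perfect agreement to agreement up to $m$ mistakes. The cost of this extension is $\Gamma_m(\Delta)$, and adaptive data collection cannot avoid it.

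Two gaps remain: the factor $\tilde O(d)$ between the upper and lower bounds, and the factor $K^2m^5$ for learning when $m>\sqrt{T/12}$. The results are statistical, since computing $\mu_{j,t}$ or minimizing $U$ may be expensive. They are also worst-case over environments. Interaction may still help when the state space is small or the comparator is accurate away from its own trajectories.

## 8. Appendix

### 8.1. Covariate Shift and Coverage

**Proof of Lemma 4.2.** Put $p_j=P_\theta(J=j)$, $h_j=\binom Tj(K-1)^j$ and $z_j=(\frac\epsilon{K-1})^j(1-\epsilon)^{T-j}$. Then $\sum_jh_jz_j=1$, and $h_j\ge2T$ for $1\le j\le T$. By Cauchy–Schwarz,
$$(E_\theta d_\epsilon)^2=\Big(\sum_jp_j\sqrt{z_j}\Big)^2\le\sum_j\frac{p_j^2}{h_j}\le p_0^2+\frac{(1-p_0)^2}{2T}.$$
Both inequalities now follow from $(1-p_0)^2\le1-p_0^2$ and $\sqrt{1-1/(2T)}\ge1-1/T$. ∎

**Proof of Theorem 4.3.** Consider a prefix $\tau=(s_0,a_0,\dots,s_t)$ whose actions agree with $\pi_\theta$. The initial distribution and the dynamics contribute the same factors under the agent and under the noise, so
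$$P_{\rm noise}(\tau)=q_t\,P_\theta(\tau).\tag{3}$$
If $J_t\le m$, the history is $m$-feasible, so $q_t\ge1/B$. Let $\sigma$ be the time of mistake number $m+1$. Summing (3) over prefixes gives
$$E_{\rm noise}\hat J_m=E_\theta\big[\min\{J,m\}+(T-\sigma)\mathbf 1\{J>m\}\big].$$
The bracket equals $J$ when $J\le m$. Otherwise $J-m\le T-\sigma\le T-m$, so the bracket lies between $J\ge m+1$ and $T$. ∎

**Proof of Lemma 5.1.** The subtrees below the root of a labeled tree can be chosen independently. Hence
$$N_V(j,t)=\max_{x,y}\sum_aN_{V_{x,a}}\big(j-\mathbf 1\{a\ne y\},t-1\big).\tag{4}$$
Also $N_V(j,t)\ge1$ when $V\neq\emptyset$ and $j\ge0$, because the labels can be taken from a member of $V$.

Along a $j$-feasible history, let $V_i$ and $j_i$ be the consistent class and the remaining budget at time $i$. Put $Z_i=N_{V_i}(j_i,t-i)\ge1$. By (4), the normalizing constant at time $i$ is at most $Z_i$, so $a_i$ has probability at least $Z_{i+1}/Z_i$. Thus $q_k\ge Z_k/Z_0\ge1/N(j,t)$. A departure that would exceed the budget has weight zero.

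Finally, a maximizing tree has $N(j,t)$ feasible strings. Under any noise process their probabilities sum to at most one. ∎

### 8.2. Proof of Theorem 5.2

*Decomposition.* The quantity $\min\{m-J_t,T-t\}$ strictly decreases from each mistake to the next. At a mistake, it lies in $\{1,\dots,m\}$ exactly when that mistake is among the first $m$. Hence $\sum_r\mathbf 1_{\mathcal E_r}=\min\{J,m\}$. Also $\sum_r\mathbf 1_{\mathcal F_r}=(T-\sigma)\mathbf 1\{J>m\}$. Writing $e_r=P_\theta(\mathcal E_r)$ and $f_r=P_\theta(\mathcal F_r)$, we obtain
$$\sum_re_r=E_\theta\min\{J,m\},\qquad\sum_rf_r\le(T-m)P_\theta(J>m),\qquad L(\theta)\le\sum_re_r+\sum_rf_r.\tag{5}$$

*Unbiasedness.* Whether an event occurs at time $t$ is determined by the prefix ending in $s_t$. Let $\rho\le r$, and suppose that the actions of this prefix agree with $\theta$. Then $t\le T-\rho$, and the history is $(m-\rho)$-feasible for $\mathcal E_r$ and $m$-feasible for $\mathcal F_r$. Lemma 5.1 gives $Bq_t\ge1$ in the relevant batch. By (3), the event (2) therefore has probability exactly $e_r/B$ or $f_r/B$.

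*Concentration.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Take $n_0$ i.i.d. samples and a family of events with shatter coefficient $S$, and let $\beta=4\log(4S(2n_0)/\delta')/n_0$. Then each of
$$p-\hat p\le\sqrt{\beta p},\qquad\hat p-p\le\sqrt{\beta\hat p}$$
holds for all events in the family with probability at least $1-\delta'$. Here $p$ is the probability of an event and $\hat p$ is its empirical frequency.

In each batch, the events (2) indexed by $(\theta,r)$ have $S(2n_0)\le T\,G(2n_0T)$. There are at most $2\Lambda$ batches, so take $\delta'=\delta/(4\Lambda)$. The assumption on $n_0$ gives $\beta\le1/(4\Lambda^2\Gamma_m(\Delta))$. Put $\gamma=B\beta$. With probability at least $1-\delta$, every estimate $\hat z$ and its target $z\le1$ satisfy
$$z-\hat z\le\sqrt{\gamma z},\qquad\hat z-z\le\sqrt{\gamma\hat z}.$$
These imply $z\le2\hat z+\gamma$ and $\hat z\le2z+\gamma$. If $\gamma\le1$, they also imply $|\hat z-z|\le2\sqrt\gamma$.

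*Summation.* There are at most $\Lambda$ scales, and scale $\rho$ serves at most $\rho$ values of $r$.

- For $\mathcal E_r$, we have $B\le(\Delta/\rho)^2\Gamma_m(\Delta)$, so $\gamma\le\Delta^2/(4\Lambda^2\rho^2)\le1$. Thus $\sum_{r\ge\Delta}|\hat e_r-e_r|\le\Delta$.
- For $\mathcal F_r$, we have $B\le(\Delta/\rho)\Gamma_m(\Delta)$, so $\gamma\le\Delta/(4\Lambda^2\rho)$. These values of $\gamma$ sum to at most $\Delta/4$.

The terms with $r<\Delta$ contribute at most $2\Delta$ to the last bound in (5). Therefore
$$L(\theta)\le\sum_{r\ge\Delta}\hat e_r+2\sum_{r\ge\Delta}\hat f_r+\tfrac{13}4\Delta\le U(\theta)\le\sum_re_r+4\sum_rf_r+\tfrac{11}2\Delta .$$
Applying (5) proves the first claim. The second follows from $L(\hat\theta)\le U(\hat\theta)\le U(\theta)$. A minimizer exists because $U$ takes finitely many values. ∎

### 8.3. Proof of Theorem 5.3

We use the standard bandit change of measure (Auer et al., 2002). Suppose two environments differ only in the bias of one coin, $p$ versus $p'$. Then the KL divergence between their data laws is at most $\mathrm{kl}(p\|p')$ times the expected number of tosses in the first environment. We also use Pinsker's inequality and
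$$\mathrm{kl}(0\|\eta)\le2\eta\ \ (\eta\le\tfrac14),\qquad\mathrm{kl}(p\|p')\le6(p-p')^2\ \ (\tfrac14\le p'\le\tfrac34).\tag{6}$$

Fix $r\ge\Delta$. Take $(j,p)=(m,0)$, or take $(j,p)=(m-r,\frac12)$ if $r\le m$. The environment first follows a tree of depth $T-r$ with $N=N(j,T-r)$ feasible strings. Each such string $\ell$ has a witness $\theta_\ell$ and $j_\ell\le j$ mistakes.

At the end of $\ell$, a coin of bias $p$ is tossed, and the last $r$ steps show a fixed feature. On heads all their labels disagree with $\theta_\ell$, and on tails they all agree. The other strings continue arbitrarily. Then $P_{\theta_\ell}(J>m)=0$ and $L(\theta_\ell)=j_\ell+rp$.

Some $\ell$ is visited at most $n/N$ times in expectation. Raise the bias of its coin by $\eta=\Delta/(4r)$, which raises $L(\theta_\ell)$ by $\Delta/4$. The event $U(\theta_\ell)\le j_\ell+rp+\Delta/8$ has probability at least $3/4$ before this change and at most $1/4$ after it. Pinsker's inequality gives $(n/N)\,\mathrm{kl}(p\|p+\eta)\ge1/2$. By (6), $n\ge Nr/\Delta$ in the first case and $n\ge Nr^2/\Delta^2$ in the second. ∎

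### 8.4. Proof of Theorem 5.4

**Lemma 8.1.** *The function $N$ is nondecreasing in both arguments, $N(j,t+1)\le KN(j,t)$, and $N(j,t-k)\ge(1-jk/t)N(j,t)$ for $1\le k\le t$.*

*Proof.* Monotonicity in $j$ is immediate. For monotonicity in $t$, extend each feasible string by a node labeled with its witness's action. The second claim holds because prefixes of feasible strings are feasible.

For the third, take a maximizing tree and choose $k$ of its $t$ depths uniformly at random. Remove every node at these depths, replacing it by its child along the label. A feasible string with no mistake at the chosen depths becomes a feasible string of the new tree, with the same witness. Distinct such strings remain distinct. Each feasible string survives with probability at least $1-jk/t$. ∎

**Building blocks.** Let $\kappa=1-1/K\ge\frac12$. All states record the time. For now we allow the supervisor to draw a fresh random label at each visit to a state.

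- A *scrambled step* shows a fixed feature and has a uniform label. It costs every policy $\kappa$ in expectation.
- The *echo* of a step with feature $x$ and executed action $a$ shows $x$ with label $a$ until the episode ends. It costs nothing to a policy in $\Theta$ that plays $a$ at $x$.
- A *neutral episode* is one scrambled step followed by its echo. Every $\theta$ makes at most one mistake in it and has the optimal expected loss $\kappa$.

Each construction below gives a finite family of environments. Each environment has a comparator that makes at most $m$ mistakes for every outcome of the labels. We show that too few episodes force an average excess loss of at least $\Delta/32$.

This suffices for deterministic supervisors as well. Append to each state an index drawn afresh and uniformly from $\{1,\dots,I\}$. Draw the label of each enlarged state once, independently, from its original law. The two models can be coupled to agree unless an index repeats during the $n$ training episodes and one test episode. This has probability at most $((n+1)T)^2/I$. For large $I$, some fixed labeling therefore has excess loss greater than $\Delta/40$.

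For the rest of this section, fix an $(m,\Delta/40)$-accurate learner that uses $n$ episodes.

**Lemma 8.2.** *We have $n\ge T/(2\Delta)$. If $\Delta\le m$, then also $n\ge m^2/(3\Delta^2)$.*

*Proof.* Choose $\theta_1,\theta_2$ that play different actions $a^1,a^2$ at some feature $x$.

For the first claim, an episode of environment $i$ is neutral with probability $1-\Delta/T$. Otherwise it starts at $x$ with label $a^i$. A correct action leads to its echo, and a wrong action leads to $T-1$ scrambled steps. Failing to play $a^i$ costs at least $\Delta/2$ relative to $\theta_i$. If $n\le T/(2\Delta)$, the two data laws have total variation at most $n\Delta/T\le\frac12$. The output then fails with average probability at least $\frac14$, so the average excess is at least $\Delta/8$.

For the second claim, let $\eta=\Delta/(4m)$. Environment $i$ starts at $x$, with label $a^i$ with probability $\frac12+\eta$ and label $a^{3-i}$ otherwise. A wrong action is followed by $m-1$ scrambled steps. In either case the episode ends with the echo of the first step. Failing to play $a^i$ costs at least $2\eta(1+\kappa(m-1))\ge\Delta/4$. If $n\le m^2/(3\Delta^2)$, then (6) bounds the total variation by $\sqrt{12n\eta^2}\le\frac12$. The average excess is then at least $\Delta/16$. ∎

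A learner can save loss by choosing a string with few mistakes. The main construction removes this option by giving all candidate strings the same expected cost.

A *design* consists of a labeled tree of depth $t\ge1$, a nonempty set $C$ of $m$-feasible strings of length $t$, weights $1=w_0\ge\dots\ge w_t=w>0$, an integer $1\le b\le T-t$, and biases $p_\ell\in[\frac12,1]$ for $\ell\in C$. Let $c_k(\ell)$ indicate a mistake of $\ell$ at depth $k$, let $j_\ell=\sum_kc_k(\ell)$, and put
$$v_i(\ell)=\sum_{k=i}^{t-1}w_kc_k(\ell)+w\kappa b\,p_\ell .$$
The design is *balanced* if $v_0(\ell)$ has the same value $v$ for all $\ell\in C$, and
$$v_i(\ell)\le w_i\,\kappa\,(T-i-1)\qquad\text{for all }\ell\in C,\ i<t.\tag{7}$$

**Lemma 8.3.** *A balanced design with $\Delta\le wb$ implies:*

*(a) $n\ge|C|\,b/(4\Delta)$;*

*(b) $n\ge|C|\,wb^2/(3\Delta^2)$, if in addition $j_\ell\le m-b$ and $p_\ell\le\frac34$ for all $\ell\in C$.*

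*Proof.* Lemma 8.2 covers $|C|=1$, so assume $|C|\ge2$. Define a reference environment $M_0$ with a parameter $\alpha$. An episode is neutral with probability $1-\alpha$. Otherwise it starts at the root of the tree and proceeds as follows.

- If the action at depth $i$ leaves the set of prefixes of $C$, all later steps are scrambled.
- Otherwise the episode continues down the tree with probability $w_{i+1}/w_i$. With the remaining probability it enters the echo of the current step.
- On arrival at $\ell\in C$, a coin of bias $p_\ell$ is tossed. Heads causes $b$ scrambled steps. In either case the episode ends with the echo of the last tree step.

Condition on starting at the root, and consider a deterministic policy. If it follows $\ell\in C$, its expected loss is at least $v$, with equality for a witness $\theta_\ell$. If it leaves at depth $i$, choose $\ell\in C$ passing through the node where it leaves. By (7), its expected loss is at least
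$$\sum_{k<i}w_kc_k(\ell)+w_i\kappa(T-i-1)\ge v .$$

Let $M_\ell$ be $M_0$ with $p_\ell$ lowered to $p'_\ell$. For (a), take $\alpha=\Delta/(wb)$ and $p'_\ell=0$. For (b), take $\alpha=1$ and $p'_\ell=p_\ell-\eta$, where $\eta=\Delta/(4wb)\le\frac14$. In both cases $\theta_\ell$ makes at most $m$ mistakes in $M_\ell$.

Only policies that follow $\ell$ are affected by this change. They gain $\alpha w\kappa b(p_\ell-p'_\ell)\ge\Delta/8$. View a randomized policy $\pi$ as a mixture of deterministic ones, and let $\pi(\ell)$ be the mass of those that follow $\ell$. Then $\sum_\ell\pi(\ell)\le1$, and in $M_\ell$,
$$L(\pi)-L(\theta_\ell)\ge\frac\Delta8\,(1-\pi(\ell)).\tag{8}$$

Let $n_\ell$ be the expected number of arrivals at $\ell$ during training in $M_0$, so that $\sum_\ell n_\ell\le n\alpha w$. Let $\mathrm{TV}_\ell$ be the total variation between the data laws in $M_0$ and $M_\ell$.

- In (a), the two processes agree until the first arrival at $\ell$, so $\mathrm{TV}_\ell\le n_\ell$. The average over $\ell$ is at most $n\Delta/(b|C|)$.
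- In (b), (6) gives $\mathrm{TV}_\ell\le\sqrt{3\eta^2n_\ell}$. By concavity, the average is at most $\sqrt{3\eta^2nw/|C|}$.

If $n$ is below the claimed bound, this average is at most $\frac14$. The average over $\ell$ of $E_{M_\ell}\hat\pi(\ell)$ is then at most $1/|C|+\frac14\le\frac34$. By (8), the average excess loss is at least $\Delta/32$, a contradiction. ∎

We now apply Lemma 8.3 to three designs.

**Design 1.** Let $b$ be an integer with $\max\{4m,\Delta\}\le b<T$. Take a tree attaining $N(m,T-b)$, and let $C$ contain all its $m$-feasible strings. Set $w_i=1$ and $p_\ell=1-j_\ell/(\kappa b)\ge\frac12$. Then $v_0(\ell)=\kappa b$, and (7) holds because $T-i-1\ge b$. Lemma 8.3(a) gives
$$n\ge\frac{b\,N(m,T-b)}{4\Delta}.\tag{9}$$
By Lemma 8.2, this also holds for $b=T$.

**Design 2.** Let $\Delta\le r\le m$ and $t=T-4m\ge1$. Take a tree attaining $N^\circ=N(m-r,t)$. Each $(m-r)$-feasible string has unused budget $b_\ell=m-j_\ell\ge r$. Group these strings by the interval $[r(9/8)^k,r(9/8)^{k+1})$ that contains $b_\ell$. Since $\sum_{k\ge0}(8/9)^{2k}<5$, some group $C$, with index $k$, has $|C|\ge(8/9)^{2k}N^\circ/5$. With $b=\min_{\ell\in C}b_\ell$, this gives $|C|b^2\ge r^2N^\circ/5$.

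Set $w_i=1$ and $p_\ell=\frac12+(b_\ell-b)/(\kappa b)\in[\frac12,\frac34]$. Then $v_0(\ell)=m-b+\kappa b/2\le m$ for all $\ell\in C$, and (7) holds because $T-i-1\ge4m$. Lemma 8.3(b) gives
$$n\ge\frac{r^2N(m-r,T-4m)}{15\Delta^2}.\tag{10}$$

**Proof of part 1.** Let $T\ge12m^2$. For $r<4m$ and $j\le m$, we have $j(4m-r)/(T-r)\le\frac12$. Lemma 8.1 then gives $N(j,T-4m)\ge\frac12N(j,T-r)$. Apply (9) with $b=\max\{r,4m\}$, and apply (10). For every $r\ge\Delta$,
$$n\ge\frac{r\,N(m,T-r)}{8\Delta},\qquad n\ge\frac{r^2N(m-r,T-r)}{30\Delta^2}.$$
Hence $n\ge\Gamma_m(\Delta)/30$. ∎

**Design 3.** Let $T\ge4$ and $\Delta\le1/(2m)$. Set
$$t=T-3,\quad\bar h=\min\{2m,T-2\},\quad w_i=\frac{\min\{T-2-i,\ \bar h\}}{\bar h},\quad b=1,\quad p_\ell=\tfrac12 .$$
Then $w_0=1$ and $w=1/\bar h\ge1/(2m)\ge\Delta$.

For $j\in\{m-1,m\}$, take a tree attaining $N(j,t)$. On its $j$-feasible strings, $\sum_kw_kc_k(\ell)$ is a multiple of $1/\bar h$ in $[0,m]$, so it takes at most $3m^2$ values. Let $C$ be the largest set on which it is constant. Then $v_0$ is constant on $C$, and Lemma 8.1 gives
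$$|C|\ge\frac{N(j,T-1)}{3m^2K^2}.$$

To check (7), put $h=T-2-i$. It suffices to show $v_i/w_i\le(h+1)/2$. If $h\le\bar h$, then $v_i/w_i\le(h+(h-1)+\dots+1)/h=(h+1)/2$. If $h>\bar h$, then $\bar h=2m$ and $w_i=1$, so $v_i\le m+1\le(h+1)/2$.

**Proof of part 2.** Apply Lemma 8.3(a) to Design 3 with $j=m$, and Lemma 8.3(b) with $j=m-1$:
$$n\ge\frac{N(m,T-1)}{12K^2m^2\Delta},\qquad n\ge\frac{N(m-1,T-1)}{18K^2m^3\Delta^2}.$$
In the definition of $\Gamma_m(\Delta)$, the first term is at most $4n$ when $r\ge4m$, by (9). When $r<4m$, it is at most $4mN(m,T-1)/\Delta\le48K^2m^3n$. The second term is at most $m^2N(m-1,T-1)/\Delta^2\le18K^2m^5n$. ∎

### 8.5. Proofs for the Examples

**Proof of Proposition 6.1.** Every nonempty open set of parameters contains a point at which the $K-1$ vectors $\omega_a-\omega_1$, $a\ne1$, are linearly independent. For that parameter, some $x$ makes all $K$ scores equal. By slightly increasing $c_a$, we see that each action $a$ wins strictly at $x$ on a nonempty open subset. Recursing gives a tree in which every action string has a witness. For any labels, exactly $H(j,t)$ strings have at most $j$ mistakes.

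The covering claim is trivial for $j=0$. If $0<j/t<1-1/K$, then $\epsilon/(K-1)\le1-\epsilon$. Every $j$-feasible history of length $k\le t$ therefore has
$$q_k\ge\Big(\frac\epsilon{K-1}\Big)^j(1-\epsilon)^{t-j}\ge\frac{P(X=j)}{H(j,t)},\qquad X\sim\mathrm{Bin}(t,j/t).$$
Chebyshev's inequality gives $P(|X-j|<2\sqrt j)\ge\frac34$. This interval contains at most $4\sqrt j+1$ integers and $j$ is a mode, so $P(X=j)\ge1/(6\sqrt j+2)$.

If $j/t\ge1-1/K$, the noise is uniform and $q_k\ge K^{-t}$. The median of a binomial is at most the ceiling of its mean, so $H(j,t)\ge K^t/2$. ∎

**Proof of Theorem 6.2.** Since $N(0,t)=1$, assume $j\ge1$. Given a labeled tree of depth $t\ge1$, form its *mistake tree*. The vertices are the empty string and all prefixes of $j$-feasible strings that end in a mistake. The parent of a vertex is its longest proper prefix that is a vertex. The height is at most $j$, and each vertex has at most $Kt$ children. A feasible string follows the labels after its last vertex, so there are at least as many vertices as feasible strings.

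Fix an integer $z\ge2$. Give leaves rank $0$. If the largest rank among the children of a vertex is $k$, give that vertex rank $k+1$ when at least $z$ children attain $k$, and rank $k$ otherwise. Let $k(z)\le j$ be the largest root rank over all labeled trees of all depths. Set $k_j=\min_zk(z)$.

*Upper bound.* A vertex of rank $k$ has fewer than $z$ children of rank $k$ and at most $Kt$ children of smaller rank. By induction on the height $h$, its subtree has at most $(z+1)^h(Kt)^k$ vertices. Taking $z$ with $k(z)=k_j$ gives $N(j,t)=O(t^{k_j})$.

*Lower bound.* For any $z\ge2$, take a mistake tree with root rank at least $k_j$. Working down from the root, keep $z$ children of largest rank at vertices whose rank exceeds that of all their children, and one child of largest rank at the other internal vertices. At least $z^{k_j}$ leaves are kept. They are action strings with witnesses and at most $j$ mistakes, and none is a prefix of another.

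In the labeled tree restricted to these strings, contract every node at which no kept string makes a mistake. Branching nodes are not contracted, so the strings remain distinct and none becomes a prefix of another. Between a kept vertex and any kept child, at most $z$ nodes remain. Each string thus has length at most $jz$. Pad it to length $jz$ with nodes labeled by its witness. This gives $N(j,jz)\ge z^{k_j}$, and monotonicity gives $N(j,t)=\Omega(t^{k_j})$.

For $\Gamma_m$, the choices $r=\lceil T/2\rceil$ in the first term and $r=1$ in the second give the lower bound. Monotonicity of $N$ gives the upper bound. ∎
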